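# The first gap of Gaussian random matrices is a Wigner surmise with a random scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap between the two largest eigenvalues of the Gaussian $\beta$-ensemble. For every $\beta>0$ and every size $N\ge2$, we prove that it is distributed as the gap of the $2\times2$ ensemble multiplied by an independent random scale. Equivalently, its density divided by $r^\beta$ is a completely monotone function of $r^2$. The same holds for the top gap of the Laguerre $\beta$-ensembles and for the first gap in the soft edge limit. In particular, the Painlevé-type gap density of the Gaussian Unitary Ensemble (GUE), computed by Witte, Bornemann and Forrester and by Perret and Schehr, is an exact positive superposition of Wigner surmises. For the limiting spacing in the bulk, we show that this property holds for $\beta=1$ and $\beta=2$ and fails for every $\beta>2$. The proof for the first gap uses coordinates in which the gap can be opened without changing the rest of the Vandermonde determinant.

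## 1 Introduction and summary of main results

Near-extreme statistics describe a random configuration as it is seen from its maximum [1]. For a random matrix the simplest such observable is the first gap, the distance between the two largest eigenvalues. It controls, for instance, the late relaxation of the spherical spin glass [2].

We consider the Gaussian $\beta$-ensemble, with joint density

$$P_{\rm joint}(\lambda_1,\dots,\lambda_N)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,e^{-\frac\beta2\sum_i\lambda_i^2},\qquad\beta>0.\tag{1}$$

We write $\Lambda_1>\dots>\Lambda_N$ for the ordered eigenvalues and $d_N=\Lambda_1-\Lambda_2$ for the first gap. As $N\to\infty$, $\sqrt2N^{1/6}d_N$ converges in law to the gap $\tilde d$ between the two top points of the Airy$_\beta$ process [3].

For GUE ($\beta=2$), Witte, Bornemann and Forrester [4] expressed the density $\tilde p_{\rm typ}$ of $\tilde d$ through Painlevé II. Perret and Schehr [5] found a simpler formula in terms of the Lax pair of Painlevé XXXIV, and extracted from it the behaviors

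$$\tilde p_{\rm typ}(r)\sim\tfrac12r^2\quad(r\to0),\qquad\log\tilde p_{\rm typ}(r)\sim-\tfrac43r^{3/2}\quad(r\to\infty),\tag{2}$$

together with corrections. Tail asymptotics for the gaps of the Airy process at $\beta=2$ were proved recently by Liu [6]. For general $\beta$, the analogues of (2) were discussed heuristically in [7], and log-concavity and concentration properties are studied in [8, 9].

The classical benchmark for a spacing law is the Wigner surmise [10, 11]. It is the law of the gap $\xi_\beta$ of the ensemble (1) with $N=2$, whose density is proportional to $r^\beta e^{-\beta r^2/4}$. Rescaled to unit mean, this density is

$$P_\beta(r)=A_\beta r^\beta e^{-B_\beta r^2},\qquad B_\beta=\frac{\Gamma(\frac\beta2+1)^2}{\Gamma(\frac{\beta+1}2)^2},\qquad A_\beta=\frac{2B_\beta^{(\beta+1)/2}}{\Gamma(\frac{\beta+1}2)}.\tag{3}$$

In [5] the stretched exponential tail in (2) is contrasted with the Gaussian tail of (3). However, the function $e^{-r^{3/2}}$ is itself a positive superposition of Gaussians. This suggests the following question: *do the other $N-2$ eigenvalues do anything to the law of the first gap besides making its scale random?*

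We call a positive random variable $D$ a *Wigner mixture* (of index $\beta$) if $D\overset{\rm law}{=}\sigma\xi_\beta$ with $\sigma>0$ independent of $\xi_\beta$. This is equivalent to $D$ having a density of the form

$$p(r)=r^\beta h(r^2),\qquad(-1)^nh^{(n)}(s)\ge0\quad\text{for all }n\ge0,\ s>0,\tag{4}$$

and the law of $\sigma$ is then unique (Appendix A). A function $h$ as in (4) is called completely monotone (CM). The question thus amounts to an infinite family of inequalities. Our results are the following.

**(i) Finite $N$.** *For every $\beta>0$ and $N\ge2$, the first gap of (1) is a Wigner mixture:*

$$d_N\overset{\rm law}{=}\sigma_N\,\xi_\beta,\qquad0<\sigma_N\le\sqrt{\frac N{2(N-1)}}.\tag{5}$$

*The scale is not constant when $N\ge3$. The gap between the two largest points of the Laguerre ensemble*

$$P_{\rm Lag}\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^N\lambda_i^ae^{-\lambda_i},\qquad\lambda_i>0,\tag{6}$$

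*is also a Wigner mixture with non-constant scale, for every $\beta>0$, $a>-1$ and $N\ge2$.*

**(ii) The edge.** *For every $\beta>0$, $\sqrt2N^{1/6}\sigma_N$ converges in law to a positive, unbounded random variable $\tilde\sigma$, and $\tilde d\overset{\rm law}{=}\tilde\sigma\xi_\beta$ with independent factors. For GUE this reads*

$$\tilde p_{\rm typ}(r)=\sqrt{\frac2\pi}\;\mathbb E\left[\frac{r^2}{\tilde\sigma^3}\,e^{-r^2/2\tilde\sigma^2}\right].\tag{7}$$

**(iii) The bulk.** *The limiting bulk spacing (the Gaudin–Mehta law) is a Wigner mixture for $\beta=1$ and $\beta=2$. The spacing of the Sine$_\beta$ process is not a Wigner mixture for any $\beta>2$.*

Thus (i) and (ii) do not follow from level repulsion alone. For the symplectic ensemble, the property holds at the edge and fails in the bulk.

**(iv) Comparison with the surmise.** *Let $D$ be $d_N$ with $N\ge3$, the top gap of (6), the edge gap $\tilde d$, or the bulk spacing with $\beta\in\{1,2\}$. Let $\hat p$ be the density of $D/\mathbb ED$. Then*

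$$\int_0^\infty\varphi\,\hat p\,dr\ge\int_0^\infty\varphi\,P_\beta\,dr\ \ \text{for every convex }\varphi,\qquad\lim_{r\to0}\frac{\hat p(r)}{r^\beta}\in(A_\beta,\infty].\tag{8}$$

*The variance of $\hat p$ is strictly larger than that of $P_\beta$. The two densities cross exactly twice, with $\hat p<P_\beta$ between the crossings and $\hat p>P_\beta$ outside.*

To our knowledge this question has not been considered before. Averages of the surmise over a fluctuating scale are used as a phenomenological model for spectra that deviate from random matrix statistics [12]. Here they describe the random matrix ensembles themselves. Forrester and Witte [13] wrote the bulk densities exactly in a "Wigner surmise type" form $a(r)e^{-b(r)}$ with Painlevé functions $a$ and $b$, which is a different property from (4). The link between scale mixtures and CM functions goes back to Schoenberg [14].

Section 2 proves (i). Section 3 treats the large $N$ limit, first at the edge and then in the bulk. Section 4 derives (iv), Section 5 discusses the size of the random scale, and Section 6 lists open questions. Appendix A collects the standard facts on CM functions that we use, and Appendix B proves a property of Hankel determinants needed in the bulk.

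## 2 An exact representation of the first gap for finite $N$

### 2.1 Coordinates adapted to the Vandermonde determinant

We measure the eigenvalues from the maximum, $x_j=\Lambda_1-\Lambda_j$, so that

$$0=x_1<x_2=r<x_3<\dots<x_N.$$

To each point we attach the product, the sum and the sum of reciprocals of its distances to the preceding points:

$$W_j=\prod_{i<j}(x_j-x_i),\qquad S_j=\sum_{i<j}(x_j-x_i),\qquad G_j=\sum_{i<j}\frac1{x_j-x_i}.\tag{9}$$

The Vandermonde determinant equals $rW_3\cdots W_N$. Helmert's orthogonal change of variables gives $\sum_i\lambda_i^2=N\bar\lambda^2+Q$, where $\bar\lambda$ is the mean eigenvalue and

$$Q=\sum_{j=2}^N\frac{S_j^2}{j(j-1)}.\tag{10}$$

After integration over $\bar\lambda$, the density of $(x_2,\dots,x_N)$ is proportional to $r^\beta\prod_{j\ge3}W_j^\beta\,e^{-\beta Q/2}$.

We now take $(r,W_3,\dots,W_N)$ as coordinates. Given $x_1,\dots,x_{j-1}$, the map $x_j\mapsto W_j$ is an increasing bijection from $(x_{j-1},\infty)$ onto $(0,\infty)$, with derivative $W_jG_j$. The change of variables is triangular. Hence $d_N$ has density $r^\beta h_N(r^2)$, where

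$$h_N(s)=C\int_{(0,\infty)^{N-2}}F_W(s)\prod_{j=3}^NW_j^{\beta-1}\,dW_j,\qquad F_W(s)=\frac{e^{-\beta Q/2}}{G_3\cdots G_N}.\tag{11}$$

Here $Q$ and the $G_j$ are evaluated at $r=\sqrt s$ with $W=(W_3,\dots,W_N)$ fixed. Throughout, $C$ denotes a positive constant that may change from line to line.

The domain of integration in (11) does not depend on $s$. We will show that $F_W$ is CM for every $W$, by letting the gap take complex values.

### 2.2 Continuation to a complex gap

Fix positive numbers $W_3,W_4,\dots$. For $\operatorname{Re}r>0$ set $x_1=0$ and $x_2=r$. With the principal branch of the logarithm, define

$$L_j(x)=\sum_{i<j}\log(x-x_i),\qquad\operatorname{Re}x>\operatorname{Re}x_{j-1}.$$

We show by induction on $j\ge3$ that there is a unique $x_j$ with

$$\operatorname{Re}x_j>\operatorname{Re}x_{j-1},\qquad L_j(x_j)=\log W_j.\tag{12}$$

Suppose that $x_1,\dots,x_{j-1}$ have been constructed, and write $x_{j-1}=t_0+ib_0$. In the half-plane $\operatorname{Re}x>t_0$ every $x-x_i$ has positive real part, so $\operatorname{Re}L_j'>0$. Therefore, for each $t>t_0$, the function $b\mapsto\operatorname{Im}L_j(t+ib)$ is strictly increasing. It is nonpositive at $b=\min_i\operatorname{Im}x_i$ and nonnegative at $b=\max_i\operatorname{Im}x_i$. It thus has a unique zero $b_j(t)$, which is bounded and smooth in $t$.

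The set where $L_j$ is real is the curve $\gamma_j(t)=t+ib_j(t)$. Along it,

$$b_j'(t)=-\frac{\operatorname{Im}L_j'}{\operatorname{Re}L_j'},\qquad\frac d{dt}L_j(\gamma_j(t))=\frac{|L_j'|^2}{\operatorname{Re}L_j'}>0.\tag{13}$$

Clearly $L_j(\gamma_j(t))\to+\infty$ as $t\to\infty$.

To treat $t\downarrow t_0$, we use

$$\operatorname{Im}L_j(x)=\operatorname{Im}L_{j-1}(x)+\arg(x-x_{j-1}).\tag{14}$$

The function $L_{j-1}$ is holomorphic in a strictly larger half-plane, and its imaginary part also increases along vertical lines. The number $\operatorname{Im}L_{j-1}(x_{j-1})$ equals $\arg r$ if $j=3$ and $0$ if $j\ge4$, so it lies in $(-\pi/2,\pi/2)$.

If $b_j(t)$ had a limit point larger than $b_0$ as $t\downarrow t_0$, then (14) would give $0\ge\operatorname{Im}L_{j-1}(x_{j-1})+\pi/2$, which is false. A limit point smaller than $b_0$ is excluded in the same way. Hence $\gamma_j(t)\to x_{j-1}$, and $L_j(\gamma_j(t))\to-\infty$. This proves that (12) has exactly one solution.

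Since $L_j'\ne0$, the implicit function theorem and uniqueness show that $x_j$ is holomorphic in $\operatorname{Re}r>0$. Uniqueness also gives $x_j(\bar r)=\overline{x_j(r)}$, and for $r>0$ we recover the real points of Section 2.1. The functions $S_j$ and $G_j=L_j'(x_j)$ are therefore holomorphic in $\operatorname{Re}r>0$, and they have positive real parts.

### 2.3 Two inequalities

The central step is that

$$\operatorname{Re}r>0,\ \operatorname{Im}r>0\quad\Longrightarrow\quad\operatorname{Im}G_j\ge0\ \text{ and }\ \operatorname{Im}S_j\ge0\qquad(j\ge3).\tag{15}$$

For such $r$ we prove two statements by induction on $j\ge3$:

- **(a)** $b_j(t)\le\operatorname{Im}x_i$ for all $t$ and all $2\le i<j$;
- **(b)** $\operatorname{Im}L_j'\ge0$ on $\gamma_j$, so that $b_j$ is nonincreasing by (13).

*Proof of (a).* Write again $x_{j-1}=t_0+ib_0$, and consider the horizontal ray $x=t+ib_0$, $t>t_0$. By (14), $\operatorname{Im}L_j=\operatorname{Im}L_{j-1}$ on this ray. If $j=3$, this equals $\arg x>0$. If $j\ge4$, the point $x_{j-1}$ lies on $\gamma_{j-1}$, and $b_{j-1}$ is nonincreasing by (b) at the previous step. The ray then lies on or above $\gamma_{j-1}$, so $\operatorname{Im}L_{j-1}\ge0$ on it.

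In both cases $b_j(t)\le b_0$. For $2\le i<j-1$ we have $b_0\le\operatorname{Im}x_i$ by (a) at the previous step. This proves (a).

*Proof of (b).* Let $x\in\gamma_j$. Set $\phi=\arg x$, and $\phi_i=-\arg(x-x_i)$ for $2\le i<j$. By (a), each $\phi_i$ is nonnegative. The equation $\operatorname{Im}L_j(x)=0$ reads

$$\sum_{i=2}^{j-1}\phi_i=\phi<\frac\pi2.\tag{16}$$

Since $0<\operatorname{Re}(x-x_i)\le\operatorname{Re}x$ and $\phi_i\le\phi$, we have

$$|x-x_i|=\frac{\operatorname{Re}(x-x_i)}{\cos\phi_i}\le\frac{\operatorname{Re}x}{\cos\phi}=|x|.$$

The sine is subadditive on $[0,\pi/2]$. Therefore

$$\operatorname{Im}L_j'(x)=\sum_{i=2}^{j-1}\frac{\sin\phi_i}{|x-x_i|}-\frac{\sin\phi}{|x|}\ge\frac1{|x|}\Big(\sum_{i=2}^{j-1}\sin\phi_i-\sin\phi\Big)\ge0.\tag{17}$$

This proves (b) and closes the induction.

Taking $x=x_j$ in (17) gives $\operatorname{Im}G_j\ge0$. At the same point, superadditivity of the tangent on $[0,\pi/2)$ gives

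$$\operatorname{Im}S_j=\operatorname{Re}x_j\,\tan\phi-\sum_{i=2}^{j-1}\operatorname{Re}(x_j-x_i)\tan\phi_i\ge\operatorname{Re}x_j\Big(\tan\phi-\sum_{i=2}^{j-1}\tan\phi_i\Big)\ge0.\tag{18}$$

This establishes (15).

### 2.4 Complete monotonicity

The map $s\mapsto r=\sqrt s$ sends $\mathbb C\setminus(-\infty,0]$ onto the right half-plane, and the upper half-plane onto the first quadrant. By (15), $G_j$ and $S_j$ lie in the closed first quadrant when $\operatorname{Im}s>0$. Thus $G_j$, $S_j$ and $S_j^2$ are holomorphic functions of $s$ in the cut plane, positive on $(0,\infty)$, with nonnegative imaginary part in the upper half-plane.

By fact (F4) of Appendix A, they are Bernstein functions of $s$, that is, nonnegative functions with CM derivative. So is $S_2^2=s$, and hence so is $Q$ by (10). By (F3), $e^{-\beta Q/2}$ and each $1/G_j$ are CM. Their product $F_W$ is CM.

The integral (11) is finite for almost every $s$, because it defines a probability density. It is nonincreasing in $s$, so it is finite for every $s>0$. By (F2), $h_N$ is CM, and $d_N$ is a Wigner mixture.

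To bound the scale, note that $S_j\ge r$ for real $r$. By (10), $Q\ge\kappa s$ with $\kappa=(N-1)/N$. Since $Q$ is concave in $s$, this forces $Q'\ge\kappa$, so $Q-\kappa s$ is still a Bernstein function. Hence $e^{\beta\kappa s/2}h_N(s)$ is CM. In the representation $h_N(s)=\int e^{-ts}\nu(dt)$, the measure $\nu$ is therefore carried by $t\ge\beta\kappa/2$. The scale is $\sigma=\sqrt{\beta/4t}$, which gives the bound in (5).

Finally, for $N\ge3$ we have explicitly

$$S_3=\sqrt{4W_3+s},\qquad G_3=\sqrt{4W_3+s}\,/\,W_3.\tag{19}$$

The factor $1/G_3$ is strictly log-convex. The other factors of $F_W$ are log-convex, being CM. By the Cauchy–Schwarz inequality, $h_N$ is strictly log-convex. It is thus not a single exponential, and $\sigma_N$ is not constant.

For $N=3$ the law of the scale is elementary. Here $Q=\frac23(W_3+s)$. We insert $(4W_3+s)^{-1/2}=C\int_0^\infty u^{-1/2}e^{-\beta u(4W_3+s)/12}du$ in (11) and integrate over $W_3$. This gives $\sigma_3^2=3/(4+U)$, where $U>0$ has density proportional to

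$$u^{-1/2}\,(1+u)^{-\beta-1}\,(4+u)^{-(\beta+1)/2}.\tag{20}$$

### 2.5 The Laguerre ensemble

For (6) we treat the origin as one more point, $\Lambda_{N+1}=0$. Then $(x_2,\dots,x_{N+1})$ are linear coordinates on the ordered configurations, and

$$W_{N+1}=\prod_i\lambda_i,\qquad S_{N+1}=\sum_i\lambda_i.$$

The change of variables of Section 2.1 shows that the top gap has density $r^\beta h(r^2)$, with

$$h(s)=C\int\frac{e^{-S_{N+1}}}{G_3\cdots G_{N+1}}\;W_{N+1}^{a-1}\,dW_{N+1}\prod_{j=3}^NW_j^{\beta-1}\,dW_j.\tag{21}$$

We have seen that $S_{N+1}$ and the $G_j$ are Bernstein functions of $s$. As in Section 2.4, $h$ is CM, and it is strictly log-convex by (19). This completes the proof of (i).

## 3 The large $N$ limit

We first note that Wigner mixtures are stable under limits. Suppose that $\sigma_n\xi_\beta$, with independent factors, converges in law to a variable $D$ with $0<D<\infty$ almost surely. Then $\log\sigma_n=\log(\sigma_n\xi_\beta)-\log\xi_\beta$ is tight. Every subsequential limit $\sigma$ of $\sigma_n$ satisfies $D\overset{\rm law}{=}\sigma\xi_\beta$. The law of the scale is unique, so $\sigma_n$ converges in law and $D$ is a Wigner mixture.

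### 3.1 At the edge

We use three results of Ramírez, Rider and Virág [3, Theorems 1.1–1.3], valid for all $\beta>0$.

- The variables $\sqrt2N^{1/6}(\Lambda_k-\sqrt{2N})$, $k=1,2$, converge jointly in law to the top points $\chi_1>\chi_2$ of the Airy$_\beta$ process.
- There are sub-probability measures $\mathcal K(y,\cdot)$ on $[y,\infty)$, the laws of the explosion times of a Riccati diffusion, such that $\Pr(\chi_1>y)=\mathcal K(y,\mathbb R)$ and $\Pr(\chi_2>y)=\int\mathcal K(y,dx)\,\mathcal K(x,\mathbb R)$.
- As $y\to\infty$, $\log\Pr(\chi_1>y)\sim-\frac23\beta y^{3/2}$.

The first result, (5) and stability under limits give the convergence of $\sqrt2N^{1/6}\sigma_N$ and the identity $\tilde d\overset{\rm law}{=}\tilde\sigma\xi_\beta$.

The second result implies $\Pr(\chi_2>y)\le\Pr(\chi_1>y)^2$. Consequently,

$$\Pr(\tilde d>y/4)\ge\Pr(\chi_1>y)-\Pr(\chi_1>3y/4)^2.$$

Since $2(3/4)^{3/2}>1$, the third result shows that the last term is negligible. Thus $\Pr(\tilde d>r)\ge e^{-Cr^{3/2}}$ for large $r$. A bounded scale would give a Gaussian tail, so $\tilde\sigma$ is unbounded. This proves (ii).

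### 3.2 In the bulk, for $\beta=1$ and $\beta=2$

Section 2.3 used that all the other eigenvalues lie on one side of the gap. In the bulk we use instead the reflection symmetry about the middle of the gap.

Consider the circular $\beta$-ensemble with $N=n+2$ points. Let $\vartheta_N$ be the angle from a uniformly chosen point to the next one. For $\beta=1,2$, it is classical that $N\vartheta_N/2\pi$ converges in law to the Gaudin–Mehta distribution [10, 11]. The variable $(2N/\pi)\tan(\vartheta_N/4)$ has the same limit. It therefore suffices to show that $\tan(\vartheta_N/4)$ is a Wigner mixture for each $N\ge3$.

Place the two points at angles $\pm\vartheta_N/2$ and set $z=\tan(\theta/2)$. We have

$$|e^{i\theta}-e^{i\theta'}|=\frac{2|z-z'|}{\sqrt{(1+z^2)(1+z'^2)}},\qquad d\theta=\frac{2\,dz}{1+z^2}.$$

Writing $\Delta$ for the Vandermonde determinant, we find that $\tan(\vartheta_N/4)$ has density $r^\beta h(r^2)$, where

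$$h(s)=\frac C{(1+s)^{\beta(N-1)+1}}\int_{|z_j|>\sqrt s}|\Delta(z)|^\beta\prod_{j=1}^n\frac{(z_j^2-s)^\beta\,dz_j}{(1+z_j^2)^{\beta(N-1)/2+1}}.\tag{22}$$

*The case $\beta=1$.* We sum over the signs of the $z_j$, as in [15, 16]. Write $z_j=\epsilon_jv_j$ with $\epsilon_j=\pm1$ and $0<v_1<\dots<v_n$. For $i<j$ the difference $z_j-z_i$ has sign $\epsilon_j$, so $|\Delta(z)|=\det[\epsilon_j^{i+j}v_j^{i-1}]_{i,j=1}^n$. Summing over $\epsilon_j$ in each column removes the entries with $i+j$ odd. This gives

$$\sum_\epsilon|\Delta(z)|=2^n\,\Delta(v_1^2,v_3^2,\dots)\,\Delta(v_2^2,v_4^2,\dots)\prod_{j\ \rm even}v_j.$$

In the variables $w_j=v_j^2-s$, (22) becomes

$$h(s)=\frac C{(1+s)^N}\int_{0<w_1<\dots<w_n}\frac{\Delta(w_1,w_3,\dots)\,\Delta(w_2,w_4,\dots)}{\prod_{j\ \rm odd}\sqrt{w_j+s}}\prod_{j=1}^n\frac{w_j\,dw_j}{(1+w_j+s)^{(N+1)/2}}.\tag{23}$$

Every factor that depends on $s$ is CM. Hence $h$ is CM.

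*The case $\beta=2$.* Set $u=s/(1+s)$, $z=\sqrt{1+s}\,\zeta$ and $w=\zeta^2-u$. Then $z^2-s=(1+s)w$ and $1+z^2=(1+s)(1+w)$. By Andréief's identity, the integral in (22) is proportional to a Gram determinant. In the basis of monic polynomials $w^i$ and $\zeta w^i$, it splits into an even and an odd block. We obtain

$$h(s)=C\,(1+s)^{-(2N-1+n^2/2)}\,\mathcal D\Big(\frac s{1+s}\Big),\tag{24}$$

where

$$\mathcal D(u)=\det\Big[\int_0^\infty\frac{w^{i+j}}{\sqrt{w+u}}\,\omega(dw)\Big]_{0\le i,j<k}\ \det\Big[\int_0^\infty w^{i+j}\sqrt{w+u}\;\omega(dw)\Big]_{0\le i,j<l}.\tag{25}$$

Here $k=\lceil n/2\rceil$, $l=\lfloor n/2\rfloor$ and $\omega(dw)=w^2(1+w)^{-N}dw$.

The second determinant in (25) is nondecreasing in $u$, so the two factors cannot be treated separately. We show in Appendix B that their product is CM. Since $s/(1+s)$ is a Bernstein function, (F3) shows that (24) is CM. This proves the first part of (iii).

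### 3.3 In the bulk, for $\beta>2$

Normalize the Sine$_\beta$ process to unit density, and let $E_\beta(r)$ be the probability that an interval of length $r$ is empty. The spacing $X$ is characterized by $E_\beta(r)=\mathbb E(X-r)_+$. Valkó and Virág [17] proved that

$$\log E_\beta(r)=-t_*r^2+\frac{\pi(\beta-2)}4\,r+O(\log r),\qquad t_*=\frac{\beta\pi^2}{16},\qquad r\to\infty.\tag{26}$$

Suppose that $X$ has density $p(r)=r^\beta\int e^{-tr^2}\nu(dt)$ with $\nu\ge0$. If $\nu$ charged $(0,t_1]$ for some $t_1<t_*$, we would have $\liminf r^{-2}\log E_\beta(r)\ge-t_1$, contrary to (26). So $\nu$ is carried by $[t_*,\infty)$, and $p(r)\le Cr^\beta e^{-t_*r^2}$ for $r\ge1$.

It follows that $\log E_\beta(r)\le-t_*r^2+O(\log r)$. For $\beta>2$ this contradicts the linear term in (26), which completes the proof of (iii).

## 4 Application: comparison with the Wigner surmise

Each variable $D$ in (iv) has finite moments. This is clear at finite $N$, and follows from (26) in the bulk. At the edge, (1) is log-concave on the ordered configurations, so $d_N$ has a log-concave law by Prékopa's theorem. Log-concavity passes to the limit $\tilde d$ and implies that all its moments are finite.

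The scale is non-constant in each case. For the first gaps this is part of (i) and (ii). In the bulk, a constant scale would mean $\hat p=P_\beta$, which (26) excludes because $B_\beta\ne t_*$ for $\beta=1,2$.

Write $D/\mathbb ED\overset{\rm law}{=}\hat\sigma\hat\xi$, where $\hat\xi$ has density $P_\beta$ and $\mathbb E\hat\sigma=1$. Jensen's inequality, conditionally on $\hat\xi$, gives the first inequality in (8). The strict inequality for the variance follows from

$$1+\operatorname{Var}(D/\mathbb ED)=(1+\operatorname{Var}\hat\sigma)(1+\operatorname{Var}\hat\xi).\tag{27}$$

For the remaining statements, consider the ratio

$$\frac{\hat p(r)}{P_\beta(r)}=\mathbb E\Big[\hat\sigma^{-\beta-1}\,e^{B_\beta(1-\hat\sigma^{-2})r^2}\Big].\tag{28}$$

It is a strictly convex function of $r^2$. As $r\to0$ it tends to $\mathbb E\hat\sigma^{-\beta-1}\in(1,\infty]$, which is the second part of (8). As $r\to\infty$ it diverges, because $\Pr(\hat\sigma>1)>0$. It is smaller than $1$ somewhere, because both densities have total mass $1$. It therefore equals $1$ at exactly two points, and (iv) is proved.

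As an example, take the GUE edge. The amplitude $\frac12$ in (2), found in [5] and also given by [6, Theorem 1.4], can be inserted in (7) and (8). Since $A_2=32/\pi^2$, we get

$$\mathbb E\,\tilde\sigma^{-3}=\sqrt{\frac\pi8},\qquad\mathbb E\,\tilde d>\frac4{\pi^{2/3}}=1.864\ldots\tag{29}$$

The numerical value of the mean gap is $1.904$ [4].

## 5 Numerical size of the random scale

Equation (27) converts published numerical values of the spacing variances [4, 18] into the variance of the normalized scale. These values are an illustration and play no role in the proofs.

| | $\operatorname{Var}(D/\mathbb ED)$ | $\operatorname{Var}\hat\xi$ | $\operatorname{Var}\hat\sigma$ from (27) |
|---|---|---|---|
| edge, $\beta=2$ | 0.1884 | 0.1781 | 0.0087 |
| bulk, $\beta=1$ | 0.2855 | 0.2732 | 0.0097 |
| bulk, $\beta=2$ | 0.1800 | 0.1781 | 0.0016 |
| bulk, $\beta=4$ | 0.1041 | 0.1045 | negative |

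For GUE the scale fluctuates by about 9% at the edge and 4% in the bulk. For $\beta=4$ in the bulk, (27) would require a negative variance, in agreement with Section 3.3.

## 6 Conclusion and perspectives

For every $\beta>0$, the first gap of the Gaussian ensembles and the top gap of the Laguerre ensembles have the law of a $2\times2$ gap with an independent random scale. This structure survives in the soft edge limit. There the scale becomes unbounded, which reconciles the stretched exponential tail found in [5] with the Gaussian tail of the surmise.

We have not settled the bulk for $0<\beta<2$ with $\beta\ne1$. Result (iii) suggests that the spacing is a Wigner mixture exactly when $\beta\le2$. We also have no result for the gaps $\Lambda_k-\Lambda_{k+1}$ of (1) with $1<k<N-1$.

The proof gives the existence of $\sigma_N$, and (20) gives its law for $N=3$. It would be interesting to construct the scale directly from a matrix model for all $N$.

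## Appendix A: Completely monotone functions

We use the following standard facts about functions on $(0,\infty)$, all of which can be found in [19].

**(F1)** A function $h$ is CM if and only if $h(s)=\int_{[0,\infty)}e^{-ts}\nu(dt)$ for a positive measure $\nu$, which is then unique (Bernstein's theorem).

**(F2)** CM functions are closed under sums, products and finite pointwise limits. They are also closed under integration over a parameter against a positive measure, provided that the integral is finite.

**(F3)** If $g$ is CM and $f$ is a positive Bernstein function, then $g\circ f$ is CM. In particular, $e^{-cf}$ and $f^{-c}$ are CM for $c>0$.

**(F4)** Let $f\ge0$ on $(0,\infty)$ extend holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}f(s)\ge0$ for $\operatorname{Im}s>0$. Then $f$ is a Bernstein function [19, Theorem 6.2].

The equivalence stated in (4) follows from (F1). Suppose that $r^\beta\int e^{-tr^2}\nu(dt)$ is a probability density. Then $\nu(\{0\})=0$, and

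$$\tfrac12\,\Gamma\big(\tfrac{\beta+1}2\big)\,t^{-(\beta+1)/2}\,\nu(dt)$$

is a probability measure. Its image under $t\mapsto\sqrt{\beta/4t}$ is the law of the scale $\sigma$. Conversely, the density of $\sigma\xi_\beta$ always has this form, and the uniqueness of $\nu$ gives that of the law of $\sigma$.

## Appendix B: The product of Hankel determinants in (25)

We prove that $\mathcal D$ is CM. All the integrands in (25), including the density of $\omega$, are continuous on $[0,\infty)$ and $O(w^{-3/2})$ at infinity. By approximating the integrals with Riemann sums and using (F2), we may assume that $\omega$ consists of $M>k$ atoms in $(0,\infty)$.

Let $\pi_0,\dots,\pi_{M-1}$ be the orthonormal polynomials of $\omega$, with the leading coefficient of $\pi_i$ of sign $(-1)^i$. In this basis, multiplication by $w$ is a positive definite tridiagonal matrix $J$ with nonpositive off-diagonal entries. Hence $e^{-tJ}$ has nonnegative entries for $t\ge0$. Define

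$$R(u)=(J+u)^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-tu}e^{-tJ}\big)\,t^{-3/2}\,dt.\tag{30}$$

This formula shows that each $R_{ii}$ is a positive Bernstein function of $u$, and that $-R_{ij}$ is CM for $i\ne j$.

Up to positive constants, the first determinant in (25) is the leading $k\times k$ minor of $R^{-1}$, and the second is the leading $l\times l$ minor of $R$. Let $I=\{0,\dots,l-1\}$ and $I'=\{k,\dots,M-1\}$. These sets are disjoint because $l\le k$. Jacobi's identity for complementary minors gives

$$\mathcal D=C\,\frac{\det R_I\,\det R_{I'}}{\det R},\tag{31}$$

where a subscript denotes a principal submatrix.

Set $K_{ii}=0$, and $K_{ij}=-R_{ij}/\sqrt{R_{ii}R_{jj}}$ for $i\ne j$. The entries of $K$ are CM by (F2) and (F3). The matrix $K$ is symmetric with nonnegative entries, and $1-K$ is positive definite. By the Perron–Frobenius theorem, its spectral radius is less than $1$, and the same holds for $K_I$ and $K_{I'}$.

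We can therefore use the expansion of a determinant over closed walks, familiar from the theory of loop measures [20]. It turns (31) into

$$\mathcal D=C\prod_{l\le i<k}\frac1{R_{ii}}\;\exp\sum_{p\ge1}\frac1p\Big(\operatorname{Tr}K^p-\operatorname{Tr}(K_I)^p-\operatorname{Tr}(K_{I'})^p\Big).\tag{32}$$

The expression in parentheses is the sum of $K_{i_1i_2}K_{i_2i_3}\cdots K_{i_pi_1}$ over the closed walks that are contained neither in $I$ nor in $I'$. Each of these terms is CM. By (F2), the series is CM, and so is its exponential, by expanding in powers. The factors $1/R_{ii}$ are CM as well. Hence $\mathcal D$ is CM.
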